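# Trek separation for several blocks of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trek separation theorem gives the generic rank of the cross-covariance of two sets of variables in a Gaussian graphical model. We extend it to any number of sets. The cross-covariances of $k$ sets form a skew-symmetric matrix, and we determine its generic rank by a min–max formula in the graph. For $k=2$ this is trek separation. For $k\ge3$ a parity term appears, and we obtain Pfaffian constraints in hidden variable models where no observed minor vanishes. A companion criterion explains the pentad and the Verma constraint, and is complete for vector variables of even dimension. The proofs rest on an extension of Mader's theorem on disjoint paths.

## 1. Introduction

A Gaussian graphical model is a family of covariance matrices $\Sigma$ parametrized by a graph, and one would like to read its polynomial constraints directly from that graph. The basic tool is the trek separation theorem of Sullivant, Talaska and Draisma [13]. It identifies the generic rank of a submatrix $\Sigma_{A,B}$ with the size of a smallest $t$-separator of $A$ and $B$.

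Our main result replaces the pair $A,B$ by blocks $A_1,\dots,A_k$. Their cross-covariances form a skew-symmetric matrix, whose rank is $2\operatorname{rk}\Sigma_{A_1,A_2}$ when $k=2$. We show that half its generic rank equals the least cost of a *$k$-way separator*, and also the largest size of a system of disjoint paths. The extension is strict: Examples 2.5 and 2.6 give constraints in models where $t$-separation imposes none on the observed variables.

Several extensions of trek separation are known. Draisma, Sullivant and Talaska [1] expanded the minors without cancellation and allowed cycles. Spirtes [12] treated partly nonlinear models, and Robeva and Seby [10] treated higher cumulants. For covariance constraints other than minors, the closest work is that of Drton, Robeva and Weihs [2], whose restricted trek separation gives sufficient conditions for nested determinants to vanish. Van Ommen and Drton [14] asked for a separation criterion for determinants of block matrices built from $\Sigma$ and zeros.

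Our main criterion is necessary and sufficient for a class of block matrices that includes all submatrices. A second criterion applies to every block pattern of rank at most two. It is always sufficient, and it is necessary when the variables have even dimension.

The combinatorial background is as follows. For three blocks, our matrix is the one whose Pfaffian Kenyon and Wilson [6] used to count groves in planar networks. For undirected graphs, our formula is Mader's theorem [8]. The link between Mader's theorem and skew-symmetric matrices, including the device of attaching a vector in the plane to each block, is due to Lovász [7] and Schrijver [11, Chapter 73]; see also [15]. The main new work concerns directed edges, for which the paths must leave a remainder that can still be covered by edges, loops and cycles. The second criterion is derived from a theorem of Iwata and Murota [5].

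Section 2 states the results, beginning with directed graphs. Section 3 contains the proofs, and Section 4 lists what remains open.

## 2. Blocks and $k$-way separation

### 2.1. Directed graphs

Let $G$ be a directed graph on $V$, possibly with cycles but without loops. The *family* of $v$ is $\operatorname{fa}(v)=\{v\}\cup\operatorname{pa}(v)$. The model consists of the matrices
$$\Sigma=\Lambda^{-\top}\Phi\Lambda^{-1}.$$
Here $\Phi=\operatorname{diag}(\phi_v)$ is positive definite, and $\Lambda$ is invertible with $\Lambda_{vv}=1$, $\Lambda_{uv}=-\lambda_{uv}$ for $u\to v$, and all other entries zero. *Generic* means outside a proper algebraic subset of the parameters.

A *trek* from $a$ to $b$ is a pair of directed paths with a common source, the first ending at $a$ and the second at $b$. A pair $(C_A,C_B)$ *$t$-separates* $A$ from $B$ if each trek from $A$ to $B$ meets $C_A$ on its first path or $C_B$ on its second. By [13, Theorem 2.8], for acyclic $G$ the generic rank of $\Sigma_{A,B}$ is the minimum of $\#C_A+\#C_B$ over such pairs.

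Fix $k\ge2$ and distinct real numbers $t_1,\dots,t_k$. We call the elements of $[k]$ *colors*.

**Definition 2.1.** Let $\mathcal A=(A_1,\dots,A_k)$ and $\mathcal B=(B_1,\dots,B_k)$ be sequences of subsets of $V$, not necessarily disjoint. Define the block matrices
$$\Sigma[\mathcal A,\mathcal B]=\big((t_j-t_i)\,\Sigma_{A_i,B_j}\big)_{i,j\in[k]},\qquad \Sigma[\mathcal A]=\Sigma[\mathcal A,\mathcal A].$$

The matrix $\Sigma[\mathcal A]$ is skew-symmetric. Hence it has rank at most $2r$ exactly when its principal Pfaffians of order $2r+2$ vanish. For disjoint blocks it involves no covariances within a block, and its rank is unchanged by invertible linear transformations of the individual blocks.

For a set $S$ of colors, put $\|S\|=\min(\#S,2)$.

**Definition 2.2.** A *$k$-way separator* of $\mathcal A$ consists of a partition $\mathcal P$ of $V$ and two color sets $I(v),O(v)$ for each vertex, such that $i\in I(a)$ whenever $a\in A_i$. For $C\in\mathcal P$, let $O_C(v)$ be the union of the sets $O(c)$ with $c\in C$ and $v\in\operatorname{fa}(c)$, and put
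$$n_C=\sum_{c\in C}\|O(c)\|+\sum_{v\in V}\big(\|I(v)\cup O_C(v)\|-\|I(v)\|\big).\tag{1}$$
The *cost* of the separator is
$$\sum_{v\in V}\big(\|I(v)\|-\|O(v)\|\big)+\sum_{C\in\mathcal P}\Big\lfloor \frac{n_C}{2}\Big\rfloor .$$

One may picture colors traveling from the blocks against the arrows. A vertex accepts the colors $I(v)$ and passes on the colors $O(v)$, and the first sum pays for what is cut. A conflict remains when a vertex passes on two colors, or when a color reaches a vertex that does not accept it. The second sum charges for these conflicts at half price, rounded down in each class.

**Theorem 2.3 ($k$-way separation for directed graphs).** *The matrix $\Sigma[\mathcal A]$ has rank at most $2r$ throughout the model if and only if $\mathcal A$ has a $k$-way separator of cost at most $r$. Its generic rank is twice the least cost of a separator.*

In particular, the generic rank does not depend on the $t_i$. The following combinatorial statement shows that the case $k=2$ is the trek separation theorem.

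**Proposition 2.4.** *The least cost of a $2$-way separator of $(A,B)$ is the least size of a $t$-separator of $A$ and $B$.*

*Proof.* Write $I_i=\{v:i\in I(v)\}$ and $O_i=\{v:i\in O(v)\}$. Given a $t$-separator, let $O_1$ consist of the vertices with a directed path to $A$ avoiding $C_A$, and let $I_1=O_1\cup C_A$. Define $O_2,I_2$ in the same way from $B$. Then $O_1\cap O_2=\varnothing$. With singleton classes all $n_C\le1$, so the cost is $\#C_A+\#C_B$.

Conversely, in a $2$-way separator we have $n_C=\alpha_C+\beta_C$, where
$$\alpha_C=\#(O_1\cap C)+\#\big(\operatorname{fa}(O_2\cap C)\setminus I_2\big)$$
and $\beta_C$ is obtained by exchanging the colors. If $\alpha_C\le\beta_C$, remove $C$ from $O_1$ and add $\operatorname{fa}(O_2\cap C)$ to $I_2$. Otherwise do this with the colors exchanged.

After these changes are made simultaneously in all classes, $\sum_i(\#I_i-\#O_i)$ is at most the original cost. Moreover $\operatorname{fa}(O_i)\subseteq I_i$ and $O_1\cap O_2=\varnothing$. A directed path to $A$ avoiding $I_1\setminus O_1$ therefore lies in $O_1$, and similarly for $B$. Thus $(I_1\setminus O_1,I_2\setminus O_2)$ is a $t$-separator. ∎

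In the next two examples the observed vertices form blocks $A_i=\{a_i,b_i\}$, and each block has its own hidden common parent $s_i$. We set $I=O=\{i\}$ at $a_i,b_i,s_i$ and put these vertices in singleton classes.

**Example 2.5 (Three pairs).** Let $k=3$, and let two hidden vertices $f,g$ be parents of all six observed vertices. Put $f$ and $g$ in singleton classes with $I=[3]$ and $O=\{1\}$. The cost is $2$. Hence the Pfaffian of the $6\times6$ matrix $\Sigma[\mathcal A]$, a cubic with eight terms, vanishes on the model.

**Example 2.6 (Parity).** Let $k=5$. Take two disjoint complete acyclic graphs on hidden vertices $f_1,\dots,f_5$ and $g_1,\dots,g_5$, and make $f_i,g_i$ parents of $a_i$ and $b_i$. Put $I=\{i\}$ and $O=[5]$ at $f_i$ and $g_i$, and let each complete graph be a class. Both classes have $n_C=15$, so the cost is $2(-5+7)=4$. Hence the Pfaffian of the $10\times10$ matrix $\Sigma[\mathcal A]$, a nonzero quintic, vanishes on the model. Without rounding the cost would be $5$, which gives no constraint.

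In neither example does any observed minor vanish identically. By [13], it suffices to join any two observed sets $A,B$ of equal size by $\#A$ vertex-disjoint treks. Use trivial treks on $A\cap B$, and then treks through the $s_i$ wherever possible. The remaining vertices of $A$ and those of $B$ lie in different blocks.

In Example 2.5 at most two vertices remain on each side, and we join them through $f$ and $g$. In Example 2.6, list the remaining vertices of each side block by block and pair the two lists in order. Join the pairs alternately through an edge between the $f$'s and an edge between the $g$'s.

### 2.2. Undirected and mixed graphs

As in [13], a mixed graph has vertex set $V=U\sqcup W$. Undirected edges lie in $U$, bidirected edges lie in $W$, and no arrow goes from $W$ to $U$. We again allow directed cycles. The model is
$$\Sigma=\Lambda^{-\top}(K^{-1}\oplus\Phi)\Lambda^{-1},$$
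where $K$ and $\Phi$ are positive definite, with off-diagonal entries supported on the undirected and bidirected edges, respectively.

**Definition 2.7.** Let $\Gamma(G)$ be the undirected graph with nodes $v,\hat v$ for $v\in V$ and $\tilde u$ for $u\in U$, and with

- an edge $u\hat v$ whenever $u\in\operatorname{fa}(v)$;
- an edge $\hat v\hat w$ for each $v\leftrightarrow w$, and a loop at $\hat w$ for each $w\in W$;
- an edge $\tilde u\tilde v$ for each $u-v$, and an edge $\hat u\tilde u$ and a loop at $\tilde u$ for each $u\in U$.

For each $a\in A_i$, attach to $a$ a pendant *terminal* $(a,i)$ of color $i$. A *linkage* is a set of node-disjoint paths, each joining terminals of different colors, such that the unused nodes of $\Gamma(G)$ can be partitioned into loops, edges and cycles.

**Theorem 2.8 (Linkages in mixed graphs).** *For every mixed graph, $\operatorname{rk}\Sigma[\mathcal A]$ is at most twice the largest number of paths in a linkage. Equality holds generically.*

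For the separation form we assume that no arrow ends in $U$. This covers all graphs with directed and bidirected edges, all undirected graphs, and all ancestral graphs [9]. Call two color sets *compatible* if one is empty or both are the same singleton.

**Definition 2.9.** A *$k$-way separator* in such a graph consists of a partition $\mathcal P$ of $V$ and color sets $I(w)$ for $w\in W$ and $O(v)$ for $v\in V$, subject to two conditions.

1. If $a\in A_i\cap W$, then $i\in I(a)$. If $a\in A_i\cap U$, then $O(a)\subseteq\{i\}$.
2. If $u,v$ lie in different classes and $u-v$, or $u\leftrightarrow v$, or $u\to v$ with $u\in U$, then $O(u)$ and $O(v)$ are compatible.

Define $n_C$ by (1), with the second sum taken over $W$. The cost is
$$\#U+\sum_{w\in W}\|I(w)\|-\sum_{v\in V}\|O(v)\|+\sum_{C\in\mathcal P}\lfloor n_C/2\rfloor .$$

**Theorem 2.10 ($k$-way separation for mixed graphs).** *Suppose no arrow ends in $U$. Then $\operatorname{rk}\Sigma[\mathcal A]$ is at most twice the least cost of a $k$-way separator. Equality holds generically.*

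Theorem 2.3 is the case with only directed edges. For an undirected graph the cost is
$$\#\{v:O(v)=\varnothing\}+\sum_{C\in\mathcal P}\big\lfloor\tfrac12\#\{c\in C:\#O(c)=1\}\big\rfloor,$$
and linkages correspond to systems of disjoint paths in $G$ between different blocks. Comparing Theorems 2.8 and 2.10 then gives Mader's theorem.

### 2.3. Different blocks for rows and columns

We return to directed graphs and consider $\Sigma[\mathcal A,\mathcal B]$. Up to scaling, repeated rows and columns, and zero rows and columns, every entrywise product of an array $(\sigma_{a_pb_q})$ with a constant matrix of rank at most two has this form.

We now allow each variable to take values in $\mathbb R^d$. The $\lambda_{uv}$ are then arbitrary $d\times d$ matrices, and the $\phi_v$ are positive definite $d\times d$ matrices.

**Definition 2.11.** A *cut* for $\mathcal A$ consists of color sets $I(v),O(v)$ such that $i\in I(a)$ for $a\in A_i$, and $O(c)\subseteq I(v)$ for $v\in\operatorname{fa}(c)$. Its cost is $\sum_v(\|I(v)\|-\|O(v)\|)$. Let $\tau$ be the least total cost of a cut $(I,O)$ for $\mathcal A$ and a cut $(I',O')$ for $\mathcal B$ such that $O(v)$ and $O'(v)$ are compatible at every vertex.

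**Theorem 2.12.** *For every $d\ge1$, we have $\operatorname{rk}\Sigma[\mathcal A,\mathcal B]\le d\tau$ throughout the model. The generic rank equals $d\tau$ for even $d$, and is at least $(d-1)\tau$ for odd $d$.*

Thus pairs of cuts describe exactly the bounds of the form $\operatorname{rk}\le dr$ that hold in every dimension. Two well-known scalar constraints are of this kind.

**Example 2.13 (Pentad).** Let hidden vertices $f,g$ be parents of $1,\dots,5$, and take
$$\mathcal A=(\{1,4\},\{2,4\},\{3\}),\qquad \mathcal B=(\{1,5\},\{2,5\},\{3\}).$$
In each cut, give an observed vertex the colors of the blocks containing it, as both of its sets. At $f$ and $g$, put $I=I'=O'=[3]$ and $O=\varnothing$. The total cost is $4$, so the $5\times5$ determinant vanishes. With $\pi_{ij}=\sigma_{ij}-\sigma_{i5}\sigma_{4j}/\sigma_{45}$, this determinant is a nonzero constant times
$$\sigma_{45}^2(\pi_{12}\pi_{23}\pi_{31}-\pi_{21}\pi_{32}\pi_{13}),$$
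which is the pentad [3].

**Example 2.14 (Verma constraint).** Take the arrows $1\to2\to3\to4$, $1\to3$, $5\to2$ and $5\to4$, with
$$\mathcal A=(\{1,2,3\},\{1\},\varnothing),\qquad \mathcal B=(\varnothing,\{1,2\},\{3,4\}).$$
The following cuts have total cost $3$.

| $v$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $I$ | {1,2} | {1} | {1} | ∅ | ∅ |
| $O$ | {2} | ∅ | {1} | ∅ | ∅ |
| $I'$ | {2} | {2} | {3} | {3} | {2,3} |
| $O'$ | {2} | {2} | ∅ | {3} | {2,3} |

So the $4\times4$ determinant vanishes. It is a nonzero constant times the Verma polynomial $\sigma_{14}\det\Sigma_{123,123}-\sigma_{13}\det\Sigma_{123,124}$ of [2].

## 3. Proofs

We first express the rank of $\Sigma[\mathcal A]$ through a skew-symmetric form that is linear in its parameters. Expanding its Pfaffian gives linkages, and studying its radical gives separators.

### 3.1. A skew-symmetric form on a graph

Let $\Gamma$ be a finite undirected graph with node set $N$, with loops allowed but no multiple edges. Let $\kappa$ be the symmetric matrix with an independent indeterminate for each edge and loop, and zeros elsewhere. Put $\mathbb F=\mathbb R(\kappa)$.

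On $\mathbb F^2$ let $\omega(a,b)=a_1b_2-a_2b_1$. The symbol $\perp$ refers to $\omega$, so $\ell^\perp=\ell$ for every line $\ell$. A line is *real* if a real vector spans it. Put $z_i=(1,t_i)$, so that $\omega(z_i,z_j)=t_j-t_i$. For a color set $S$, the space $\langle S\rangle=\operatorname{span}_{\mathbb R}\{z_i:i\in S\}$ has dimension $\|S\|$.

Define the skew-symmetric form
$$M(p,q)=\sum_{x,y\in N}\kappa_{xy}\,\omega(p_x,q_y),\qquad p,q\in(\mathbb F^2)^N.$$
A *state* $Z$ assigns a subspace $Z_x\subseteq\mathbb R^2$ to each node. Let $M_Z$ be the restriction of $M$ to $E(Z)=\bigoplus_x Z_x\otimes\mathbb F$, and let $2\rho(Z)$ be its rank. A node is *thin* if $\dim Z_x=1$ and *full* if $\dim Z_x=2$. An edge $xy$ is *active* if $\omega(Z_x,Z_y)\neq0$.

Use the standard basis $e_1,e_2$ at full nodes and a real spanning vector $u_x$ at each thin node. A *configuration* is a multiset of edges and loops in which each $x$ has degree $\dim Z_x$, a loop counting twice. Its nontrivial components are loops, doubled edges, cycles, and paths between thin nodes.

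**Lemma 3.1.** *Suppose $\dim E(Z)$ is even. Every monomial of $\operatorname{Pf}M_Z$ is the product of the indeterminates of a unique configuration. The coefficient belonging to a configuration is*
$$\pm2^c\prod\omega(u_s,u_t),$$
*where $c$ counts its cycles of length at least three and the product runs over the end pairs $s,t$ of its paths. The sign does not depend on the vectors $u_x$.*

*Proof.* The Pfaffian is a signed sum over perfect matchings of the basis vectors. Each matching projects to a configuration, and distinct configurations have distinct monomials. For a fixed configuration, the sum factors over the components, up to sign.

At an inner node of a path or cycle there are two ways to assign $e_1,e_2$ to the incident edges, and they have opposite signs. The identity
$$\omega(a,e_1)\omega(e_2,b)-\omega(a,e_2)\omega(e_1,b)=-\omega(a,b)$$
eliminates that node. So a path contributes $\pm\omega(u_s,u_t)$, and a cycle contributes $\pm(\omega(e_1,e_2)-\omega(e_2,e_1))=\pm2$. Loops and doubled edges contribute $\pm1$. ∎

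**Lemma 3.2.** *Suppose $\det\kappa\ne0$ and $A_1,\dots,A_k\subseteq N$. Put $Z^{\mathcal A}_x=\langle\{i:x\in A_i\}\rangle^\perp$. Then*
$$\tfrac12\operatorname{rk}\kappa^{-1}[\mathcal A]=\rho(Z^{\mathcal A})+\sum_{x\in N}(1-\dim Z^{\mathcal A}_x).$$

*Proof.* The form $M$ is nondegenerate. For $a\in A_i$, define $p^{a,i}$ by $p^{a,i}_x=(\kappa^{-1})_{xa}z_i$. Then
$$M(p^{a,i},q)=\omega(z_i,q_a).\tag{2}$$
These vectors therefore have Gram matrix $\kappa^{-1}[\mathcal A]$. They span a space of dimension $s=\sum_x(2-\dim Z_x^{\mathcal A})$, whose orthogonal complement is $E(Z^{\mathcal A})$.

A subspace and its orthogonal complement have the same radical, say of dimension $\delta$. Hence $\operatorname{rk}\kappa^{-1}[\mathcal A]=s-\delta$ and $2\rho(Z^{\mathcal A})=2\#N-s-\delta$. Subtracting gives the claim. ∎

When no arrow ends in $U$, we also use a smaller graph $\Gamma_0(G)$. Its nodes are $v$ for $v\in V$ and $\hat w$ for $w\in W$. Its edges are the undirected edges of $G$, the edges $\hat v\hat w$ for $v\leftrightarrow w$, and the edges $v\hat w$ for $v\in\operatorname{fa}(w)$. It has loops at all $u\in U$ and all $\hat w$. Note that every edge of $\Gamma_0(G)$ has a looped end.

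**Lemma 3.3.** *Let $\Gamma$ be $\Gamma(G)$, or $\Gamma_0(G)$ when it is defined. Then $\det\kappa\neq0$, and $\operatorname{rk}\Sigma[\mathcal A]\le\operatorname{rk}\kappa^{-1}[\mathcal A]$ throughout the model, with equality generically.*

*Proof.* Let $J$ be the $V\times U$ inclusion matrix. In the two cases, specialize $\kappa$ to
$$\begin{pmatrix}0&\Lambda&0\\ \Lambda^\top&-(0\oplus\Phi)&J\\0&J^\top&K\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}K\oplus0&\Lambda_{V,W}\\ \Lambda_{V,W}^\top&-\Phi\end{pmatrix}.$$
In the second case $\Lambda_{V,U}=J$. In both cases the Schur complement on $V$ is $\Lambda(K\oplus\Phi^{-1})\Lambda^\top=\Sigma^{-1}$. So both matrices are invertible, and the $V\times V$ block of the inverse is $\Sigma$.

Rescale the rows and columns outside $V$ symmetrically. This preserves that block and frees the entries that were fixed at $1$. The resulting matrices contain an open set of symmetric matrices supported on $\Gamma$. Thus a minor of $\kappa^{-1}[\mathcal A]$ is zero in $\mathbb F$ exactly when the corresponding minor of $\Sigma[\mathcal A]$ vanishes on the model. ∎

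### 3.2. Proof of Theorem 2.8 (linkages)

Add the terminals to $\Gamma(G)$, and let $T$ be a set of terminals of even size. Take the state that is $\mathbb R^2$ on $\Gamma(G)$, is $\mathbb Rz_i$ at $(a,i)\in T$, and is zero at the other terminals.

The block of the form belonging to $\Gamma(G)$ is nondegenerate. By (2), its Schur complement is the principal submatrix of $-\kappa^{-1}[\mathcal A]$ on $T$, with rows and columns scaled by the indeterminates of the terminal edges. By Lemma 3.1, this submatrix is nonsingular exactly when some configuration has differently colored ends on each path. This says that some linkage has $T$ as its set of ends.

The rank of a skew-symmetric matrix is the largest order of a nonsingular principal submatrix. Lemma 3.3 now gives the theorem. ∎

### 3.3. Proof of Theorems 2.3 and 2.10 (separators)

The plan follows the proof of the Tutte–Berge formula through Gallai's lemma. As in the algebraic treatment of matchings [4], a kernel takes the place of the avoidable vertices. We shrink the state for as long as it still contains the radical, and then show that the form breaks into pieces of corank one.

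**Lemma 3.4.** *Suppose $\dim E(Z)$ is even and $h\ne x$ are full nodes. Let $g(a,b)$ be the Pfaffian obtained by replacing the basis at $h$ by the single vector $a$, and the basis at $x$ by the single vector $b$. If*
$$g(a,b)=\gamma\,\omega(a,\zeta)\,\omega(b,\zeta)$$
*with $\gamma\in\mathbb F$ and $\zeta\in\mathbb F^2$ both nonzero, then $\zeta$ spans a real line.*

*Proof.* Write $g=\sum_\mu\mu\,g_\mu$, where $\mu$ runs over monomials in $\kappa$ and the $g_\mu$ are nonzero real bilinear forms. By Lemma 3.1, each $g_\mu$ is either a multiple of $\omega$ or has rank one. Since $g$ is symmetric, so is each $g_\mu$. Hence $g_\mu(a,b)=c_\mu\omega(a,y_\mu)\omega(b,y_\mu)$ with $c_\mu$ and $y_\mu$ real and nonzero. The Cauchy–Binet formula gives
$$0=\det g=\sum_{\{\mu,\nu\}}c_\mu c_\nu\,\omega(y_\mu,y_\nu)^2\,\mu\nu .$$

Fix a monomial order, and let $\mu_1$ be the largest monomial occurring in $g$. Suppose some $y_\mu$ is not proportional to $y_{\mu_1}$, and let $\mu_2$ be the largest such $\mu$. Every pair contributing to the sum has one member at most $\mu_2$ and the other at most $\mu_1$. So $\mu_1\mu_2$ occurs exactly once and cannot cancel, a contradiction. Therefore all $y_\mu$ span the same real line, and $\zeta$ lies on it. ∎

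Let $R$ be the radical of $M_Z$, and put $R_x=\{p_x:p\in R\}$. For $p,q\in R$, differentiate $M(p,q)=0$ with respect to $\kappa_{xy}$. The derivatives of $p$ and $q$ lie in $E(Z)$, so they contribute nothing. We obtain
$$\omega(p_x,q_y)+\omega(p_y,q_x)=0\qquad\text{for every edge or loop }xy.\tag{3}$$

Call $Z$ *reduced* if no $R_x$ lies in $H\otimes\mathbb F$ for a real hyperplane $H$ of $Z_x$. In a reduced state, $R_x=Z_x\otimes\mathbb F$ at a thin node. At a full node, $R_x$ is either $\mathbb F^2$ or a nonreal line.

**Lemma 3.5.** *Let $Z$ be reduced, and let $h$ be a looped node with $Z_h\neq0$. Then $R_h$ is a line. If $x\ne h$ is a neighbor of $h$ and $p\in R$ has $p_h=0$, then $p_x\in R_h$. If in addition $h$ is full, then $p_x=0$.*

*Proof.* By (3) for the loop, $\omega$ vanishes on $R_h$. So $R_h$ is a line $\mathbb F\zeta$. Applying (3) to the edge $hx$, with $q_h=\zeta$, gives $p_x\in\mathbb F\zeta$.

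Suppose that $h$ is full and $p_x\ne0$. The line $\mathbb F\zeta$ is nonreal, so $x$ is also full. By the previous paragraph,
$$R'=\{q\in R:q_h=q_x=0\}$$
has codimension two in $R$. Choose coordinates at nodes other than $h,x$ whose restrictions form a basis of the dual of $R'$. Setting them to zero defines a state $Z'$ with $E(Z)=E(Z')\oplus R'$.

The radical of $M_{Z'}$ is $R\cap E(Z')$. It has a basis $p',q'$ with
$$p'_h=0,\qquad p'_x=\zeta,\qquad q'_h=\zeta.$$
In particular $\dim E(Z')$ is even.

For nonzero $a,b\in\mathbb F^2$, consider the subspace $\{w\in E(Z'):w_h\in\mathbb Fa,\ w_x\in\mathbb Fb\}$. It has codimension two, so it is nondegenerate exactly when it meets the radical trivially. This happens exactly when $\omega(a,\zeta)\omega(b,\zeta)\neq0$. The bilinear form $g$ of Lemma 3.4, taken for $Z'$, is therefore a nonzero multiple of this product. Hence $\mathbb F\zeta$ is real, a contradiction. ∎

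A *certificate* for $Z$ consists of a state $Y$ with $Y_x\subseteq Z_x$ for all $x$, and a partition of the looped nodes such that no edge between different classes is active in $Y$. For a class $C$ and an unlooped node $v$, let $Y_{C,v}$ be the sum of the $Y_h$ over the neighbors $h\in C$ of $v$. Write $r(X,X')$ for the rank of $\omega$ on $X\times X'$, and put
$$n_C=\sum_{h\in C}\dim Y_h+\sum_{v\text{ unlooped}}r(Y_v,Y_{C,v}).$$
The *value* of the certificate is
$$\sum_x(\dim Z_x-\dim Y_x)+\sum_C\lfloor n_C/2\rfloor .$$

**Theorem 3.6.** *If every edge of $\Gamma$ has a looped end, then $\rho(Z)$ is the least value of a certificate for $Z$.*

*Proof.* Restricting a skew-symmetric form to a hyperplane lowers its rank by two if the hyperplane contains the radical, and otherwise preserves it. So for any certificate,
$$\rho(Z)\le\rho(Y)+\sum_x(\dim Z_x-\dim Y_x).$$
Write $M_Y=\sum_CM_C$, where $M_C$ collects the loops and edges within $C$ and the edges from $C$ to unlooped nodes. The radical of $M_C$ contains $Y_h$ for each looped $h\notin C$, and $Y_v\cap Y_{C,v}^\perp$ for each unlooped $v$. Hence $\operatorname{rk}M_C\le n_C$. As this rank is even, $\rho(Z)$ is at most the value.

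It remains to find a certificate of value at most $\rho(Z)$. We use induction over all graphs and states, first on the number of full nodes and then on $\dim E(Z)$.

*Case 1: $Z$ is not reduced.* Replace some $Z_x$ by a real hyperplane whose span contains $R_x$. This lowers $\rho$ by one. An optimal certificate for the new state is a certificate for $Z$, with value greater by one.

*Case 2: $Z$ is reduced, and $R_v=\mathbb F^2$ for some $v$.* By Lemma 3.5, $v$ has no loop, so its neighbors are looped. None of them is full, since at a full neighbor $h$ the same lemma would make $p_v$ a linear function of $p_h\in R_h$.

Let $h_1,\dots,h_s$ be the thin neighbors of $v$. Denote their spanning vectors by $u_j$ and their coordinate functionals by $f_j$, and put $\kappa_j=\kappa_{h_jv}$. Let $M_0$ be the restriction of $M_Z$ to $\{p:p_v=0\}$. It does not involve the $\kappa_j$. Since $R_v=\mathbb F^2$, it has the same rank as $M_Z$. With $\xi_1,\xi_2$ the coordinates at $v$,
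$$M_Z=M_0+F_1\wedge\xi_1+F_2\wedge\xi_2,\qquad F_i=\sum_j\kappa_j\,\omega(u_j,e_i)f_j .$$

On the space $\operatorname{im}M_0$ of functionals $M_0(p,\cdot)$, define $[M_0(p,\cdot),M_0(q,\cdot)]=M_0(p,q)$. By a Schur complement, adjoining new coordinates through terms $F\wedge\xi$ preserves the rank of $M_0$ exactly when the functionals $F$ lie in $\operatorname{im}M_0$ and have pairwise zero brackets.

Thus $F_1,F_2\in\operatorname{im}M_0$. Comparing coefficients of the $\kappa_j$ shows that every $f_j$ lies in $\operatorname{im}M_0$. Moreover,
$$0=[F_1,F_2]=\sum_{j<l}\kappa_j\kappa_l\,\omega(u_j,u_l)\,[f_j,f_l].$$
The brackets on the right do not involve $\kappa_1,\dots,\kappa_s$, so
$$[f_j,f_l]=0\qquad\text{whenever }Z_{h_j}\neq Z_{h_l}.\tag{4}$$

Now split $v$, as follows. Delete it, and for each distinct line $\ell$ among the $Z_{h_j}$ add an unlooped node $v_\ell$, adjacent to those $h_j$ with $Z_{h_j}=\ell$. Give $v_\ell$ any real line other than $\ell$ as its space. The new form is $M_0+\sum_\ell F_\ell\wedge\xi_\ell$, where $F_\ell$ is a combination of the $f_j$ with $Z_{h_j}=\ell$. By (4) it has the same rank as $M_0$.

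The new state has fewer full nodes, so it has a certificate $Y$ of value $\rho(Z)$. Keep its partition and its spaces at the old nodes, and put
$$Y_v=\bigcap\{\ell:Y_{v_\ell}=0\},$$
the empty intersection being $\mathbb R^2$. The codimension of $Y_v$ is at most the number of $\ell$ with $Y_{v_\ell}=0$, and these lines are orthogonal to $Y_v$. Consequently, for each class $C$,
$$r(Y_v,Y_{C,v})\le\#\{\ell:Y_{v_\ell}\ne0,\ Y_{C,v_\ell}=\ell\}=\sum_\ell r(Y_{v_\ell},Y_{C,v_\ell}).$$
We have obtained a certificate for $Z$ of value at most $\rho(Z)$.

*Case 3: $Z$ is reduced, and $\dim R_x\le1$ for all $x$.* For each node with $Z_x\neq0$, the set $H_x=\{p\in R:p_x=0\}$ is a hyperplane of $R$. We claim that $H_h=H_x$ for every active edge $hx$, where we take $h$ to be a looped end.

Let $p\in H_h$. If $h$ is full, then $p_x=0$ by Lemma 3.5. If $h$ is thin, then $R_x\neq R_h$, because $R_x$ is either nonreal or spanned by $Z_x\ne Z_h$. So $p_x\in R_x\cap R_h=0$. In both cases $H_h\subseteq H_x$, which proves the claim.

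Consider the components $D$ of the graph of active edges on the nodes with $Z_x\ne0$. The form $M_Z$ is the orthogonal direct sum of its restrictions to these components. By the claim, a radical vector vanishing at one node of $D$ vanishes on all of $D$. Each summand therefore has corank exactly one. With $m_D=\sum_{x\in D}\dim Z_x$, it follows that $m_D$ is odd and
$$\rho(Z)=\sum_D\lfloor m_D/2\rfloor.$$
Take $Y=Z$. Partition the looped nodes according to these components, using singleton classes for those with $Z_h=0$. The class $C$ coming from $D$ has $n_C\le m_D$, so the value is at most $\rho(Z)$. ∎

*Proof of Theorems 2.3 and 2.10.* Apply Theorem 3.6 and Lemma 3.2 to $\Gamma_0(G)$. They give
$$\tfrac12\operatorname{rk}\kappa^{-1}[\mathcal A]=\min\Big(\sum_x(1-\dim Y_x)+\sum_C\lfloor n_C/2\rfloor\Big),\tag{5}$$
where the minimum is over certificates for $Z^{\mathcal A}$. Identify the looped nodes with $V$. A $k$-way separator defines a certificate by
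$$Y_u=\langle O(u)\rangle\quad(u\in U),\qquad Y_{\hat w}=\langle O(w)\rangle,\quad Y_w=\langle I(w)\rangle^\perp\quad(w\in W).$$
Condition 1 of Definition 2.9 gives $Y\subseteq Z^{\mathcal A}$, and condition 2 makes the edges between classes inactive. Since
$$r(\langle S\rangle^\perp,\langle S'\rangle)=\|S\cup S'\|-\|S\|,$$
the two definitions of $n_C$ agree. The expression in (5) is then the cost of the separator.

Conversely, take any certificate. Replace each line $Y_x$ that is not one of the $\mathbb Rz_i$ by $\mathbb Rz_1$. This operation on subspaces preserves dimensions, inclusions and orthogonality, and it fixes $Z^{\mathcal A}$. It cannot increase the dimension of a sum or any of the ranks $r(Y_v,Y_{C,v})$. So we obtain a certificate of no greater value.

That certificate comes from a separator. Let $O(v)$ consist of the $i$ for which $z_i$ lies in the space at the looped node of $v$, and let $I(w)=\{i:z_i\in Y_w^\perp\}$. Hence (5) is the least cost of a separator, and Lemma 3.3 finishes the proof. ∎

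### 3.4. Proof of Theorem 2.12 (different row and column blocks)

For the upper bound, index the rows of $\Sigma[\mathcal A,\mathcal B]$ by pairs $(a,i)$. For a vector $y$ with parts $y_{a,i}\in\mathbb R^d$, put
$$\iota(y)_v=\sum_{i:\,v\in A_i}z_i\otimes y_{v,i},\qquad p=\Lambda^{-1}\iota(y),$$
where $\Lambda$ acts trivially on the factor $\mathbb R^2$. Define $p'$ in the same way from a vector $y'$ indexed by the columns. Then
$$y^\top\Sigma[\mathcal A,\mathcal B]\,y'=\sum_v(\omega\otimes\phi_v)(p_v,p'_v).\tag{6}$$

Given a cut for $\mathcal A$, let
$$\mathcal I=\bigoplus_v\langle I(v)\rangle\otimes\mathbb R^d,\qquad \mathcal O=\bigoplus_v\langle O(v)\rangle\otimes\mathbb R^d.$$
Then $\iota(y)\in\mathcal I$ and $\Lambda\mathcal O\subseteq\mathcal I$. The condition $p\in\mathcal O$ therefore imposes at most $\dim\mathcal I-\dim\mathcal O$ linear equations on $y$. This number is $d$ times the cost of the cut, and the same holds for $y'$. For compatible cuts, (6) vanishes when both sets of equations hold. Hence the rank is at most $d\tau$.

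The lower bound uses a special case of the Iwata–Murota theorem [5], for which we include a short proof.

**Lemma 3.7.** *If $\Gamma$ is bipartite and has no loops, then every state $Z$ contains a state $Y$ with no active edge such that $\rho(Z)=\sum_x(\dim Z_x-\dim Y_x)$.*

*Proof.* By the reduction in Case 1 above, it suffices to show that a reduced state has no active edge. The radical splits according to the bipartition, so (3) gives $\omega(R_x,R_y)=0$ on every edge. If $xy$ is active, then $R_x=R_y$ must be a nonreal line, and both nodes are full.

Thus a component of active edges has only full nodes. Its form is a symmetric matrix tensored with $\omega$, so each of its spaces $R_x$ is $0$ or $\mathbb F^2$. This is a contradiction. ∎

Take $d=1$ for the moment, and let $S=\Lambda^{-\top}\Phi(\Lambda')^{-1}$, where $\Lambda'$ is an independent copy of $\Lambda$. Let $\Gamma$ have nodes $v,\hat v,v',\hat v'$ for $v\in V$. Its edges are $u\hat v$ and $u'\hat v'$ for $u\in\operatorname{fa}(v)$, together with all $\hat v\hat v'$. This graph is bipartite and has no loops.

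Give the three kinds of edges the entries of $\Lambda$, $\Lambda'$ and $-\Phi$. The block of $\kappa^{-1}$ on $V\cup V'$ becomes
$$\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}.$$
Apply Lemmas 3.2 and 3.7 to the blocks $A_i\cup B_i'$, with the rescaling argument of Lemma 3.3. The generic rank of $S[\mathcal A,\mathcal B]$ is then $\sum_x(1-\dim Y_x)$ for some state $Y$ that has no active edge and lies in the state given by Lemma 3.2.

Replace lines by colors as in the proof of Theorem 2.10. Inactivity of the edges $u\hat v$ and $u'\hat v'$ gives two cuts, and inactivity of the edges $\hat v\hat v'$ makes them compatible. The sum above is their total cost. So $S[\mathcal A,\mathcal B]$ has generic rank at least $\tau$.

For $d=2$, let each $\lambda_{uv}$ be the real $2\times2$ matrix of a complex number, and let each $\phi_v$ be scalar. Transposing a block is then complex conjugation. Hence $\Sigma[\mathcal A,\mathcal B]$ is the real form of $S[\mathcal A,\mathcal B]$ evaluated at $(\bar\lambda,\lambda,\phi)$. Such points are Zariski dense, so at one of them the complex rank is at least $\tau$ and the real rank is at least $2\tau$.

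For general $d$, take the direct sum of $\lfloor d/2\rfloor$ copies of these parameters, with one further scalar model if $d$ is odd. The rank is at least $2\lfloor d/2\rfloor\tau$. ∎

## 4. Conclusions and open problems

Trek separation is the two-block case of a min–max formula for any number of blocks. The passage from two blocks to many parallels the passage from Menger's theorem to Mader's, and it yields testable constraints in models that have no vanishing observed minors.

Two cases remain incomplete. First, when arrows end in $U$, Theorem 2.8 determines the rank by linkages, but we have no separator formula for $k\ge3$.

Second, Theorem 2.12 is not an equality for scalar variables in general. Take three singleton blocks in a complete acyclic graph, with $\mathcal A=\mathcal B$. The generic rank is $6$ for $d=2$, so $\tau=3$, whereas it is $2$ for $d=1$. Theorem 2.3 gives the exact correction when $\mathcal A=\mathcal B$. Finding it for $\mathcal A\neq\mathcal B$ would give a necessary and sufficient criterion for scalar constraints of pentad and Verma type.

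## References

[1] J. Draisma, S. Sullivant and K. Talaska (2013). Positivity for Gaussian graphical models. *Adv. in Appl. Math.* **50**, 661–674.

[2] M. Drton, E. Robeva and L. Weihs (2020). Nested covariance determinants and restricted trek separation in Gaussian graphical models. *Bernoulli* **26**, 2503–2540.

[3] M. Drton, B. Sturmfels and S. Sullivant (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* **138**, 463–493.

[4] J. F. Geelen (2000). An algebraic matching algorithm. *Combinatorica* **20**, 61–70.

[5] S. Iwata and K. Murota (1995). A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices. *SIAM J. Matrix Anal. Appl.* **16**, 719–734.

[6] R. W. Kenyon and D. B. Wilson (2009). Combinatorics of tripartite boundary connections for trees and dimers. *Electron. J. Combin.* **16**, R112.

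[7] L. Lovász (1980). Matroid matching and some applications. *J. Combin. Theory Ser. B* **28**, 208–236.

[8] W. Mader (1978). Über die Maximalzahl kreuzungsfreier $H$-Wege. *Arch. Math.* **31**, 387–402.

[9] T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

[10] E. Robeva and J.-B. Seby (2021). Multi-trek separation in linear structural equation models. *SIAM J. Appl. Algebra Geom.* **5**, 278–303.

[11] A. Schrijver (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer.

[12] P. Spirtes (2013). Calculation of entailed rank constraints in partially non-linear and cyclic models. In *Proc. 29th Conference on Uncertainty in Artificial Intelligence*.

[13] S. Sullivant, K. Talaska and J. Draisma (2010). Trek separation for Gaussian graphical models. *Ann. Statist.* **38**, 1665–1685.

[14] T. van Ommen and M. Drton (2022). Graphical representations for algebraic constraints of linear structural equations models. arXiv:2208.00926.

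[15] M. Wahlström (2023). Representative set statements for delta-matroids and the Mader delta-matroid. arXiv:2306.03605.
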